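# Sharp Approximation Factors and Horizon-Free Regret for α-Fair Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair contextual bandit algorithm must care about how its reward is spread over the arms. We study the maximization of the $\alpha$-fair utility of the cumulative rewards against an adversary, with $N$ arms, $M$ contexts and $T$ rounds. The best previous guarantee under bandit feedback has approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ and additive term $\tilde O(MN^2T^{(1-\alpha)/2})$. We improve each of these quantities, without assuming that rewards are bounded away from zero. First, every factor above $(1-\alpha+\alpha/M)^{-(1-\alpha)}$ is attainable with an additive term independent of $T$. As $M\to\infty$, the optimal factor that holds for all $N$ is
$$c_\alpha\Big(1-\big(\alpha\,(2\pi^2(1-\alpha))^{1/3}+o(1)\big)M^{-2/3}\Big).$$
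Second, at the factor $c_\alpha$ we obtain the additive term $O\big(N(M\log\log N)^{1-\alpha}\big)$, which is optimal up to the doubly logarithmic factor.

## 1 Introduction and related work

A recommender system that maximizes its total number of clicks may give almost all of its exposure to a few items. One remedy is to apply a concave function to each item's cumulative reward before summing. The $\alpha$-fair utility does this with the function $R^{1-\alpha}/(1-\alpha)$. The value of a reward then depends on what the same arm will earn later. In the adversarial setting, policies are therefore compared with the benchmark up to a multiplicative factor.

Concave objectives for stochastic contextual bandits were studied by Agrawal et al. (2016) and Do et al. (2022), and global objectives for adversarial online learning by Even-Dar et al. (2009). Sinha et al. (2023) obtained the factor $c_\alpha$ for a general $\alpha$-fair allocation problem with full information. Our starting point is the work of Chaudhary and Sinha (2023), who extended that result to $M$ contexts. Assuming that all rewards are at least a constant $\delta>0$, they bound the $c_\alpha$-regret by $\tilde O(MN^2T^{(1-\alpha)/2})$ under bandit feedback. With full information and $\alpha<1/2$, their bound is $O(N^3MT^{1/2-\alpha})$.

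A related literature considers allocation problems in which the rewards are seen before each decision. Devanur and Jain (2012) characterized the optimal competitive ratio for separable concave returns, which is $1/c_\alpha$ for power utilities. Patton (2025) treats non-separable objectives, and Banerjee et al. (2026) prove that water-filling is minimax optimal for zero-one compatibilities. Feng and Niazadeh (2022) show that arrival in a few batches improves the ratio for matching and budgeted allocation. Contexts differ from batches: they may be interleaved arbitrarily, and their rewards may change on every round.

**Our contributions:**

- We lower the approximation factor for every $M$, uniformly in $N$, and determine the optimal factor up to $o(M^{-2/3})$ (Theorem 3.3). The upper bound uses only bandit feedback. The lower bound holds even if each reward vector is shown before the arm is chosen.
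- We remove the horizon from the $c_\alpha$-regret and obtain a nearly optimal dependence on $M$ and $N$. At any fixed factor above $c_\alpha$, the minimax regret is $\Theta(NM^{1-\alpha})$ for large $M,N$ and $T\ge MN$ (Theorem 3.6).
- We introduce an allocation rule with one price per context, and a dual solution built in hindsight that handles arbitrary interleaving.

Several ingredients are borrowed. The duality argument and the nested hard instances follow Devanur and Jain (2012). The reduction in Section 3.1 is a version of control with a guide (Krasovskii and Subbotin, 1988), analyzed as in Blackwell (1956). Section 3.2 combines the linearization of Sinha et al. (2023) with log-barrier mirror descent (Foster et al., 2016; Wei and Luo, 2018). Its weights are modeled on the classical logarithmic improvement of Hardy's inequality. An analogous $n^{-2/3}$ correction occurs in Doob's inequality for martingales of length $n$ (Cox, 1984).

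The Appendix contains the proofs omitted from the main text.

## 2 The Lookahead setting

We begin with an auxiliary setting in which the policy sees the rewards before acting. An oblivious adversary fixes contexts $c_t\in[M]$ and reward vectors $r(t)\in[0,1]^N$. Round $t$ proceeds in one of two ways.

1. **(Lookahead setting)** The policy sees $c_t$ and $r(t)$ and chooses $x(t)\in\mathcal X:=\{x\ge0:\sum_ix_i\le1\}$. Arm $i$ earns $x_i(t)r_i(t)$.
2. **(Bandit setting)** The policy sees $c_t$, pulls an arm $I_t$, and observes only $r_{I_t}(t)$, which that arm earns.

### Utility function and the regret metric

Fix $\alpha\in(0,1)$. All hidden constants may depend on $\alpha$. Put
$$p=1-\alpha,\qquad q=p/\alpha,\qquad \phi(y)=y^p/p,\qquad \kappa_\alpha=\alpha(2\pi^2p)^{1/3}.$$
In the bandit setting, let $R_i(T)=1+\sum_{t\le T}\mathbf 1[I_t=i]\,r_i(t)$. Define $R_i^*(T)$ in the same way for a static policy, which samples from a fixed $x^j\in\Delta_N$ in context $j$. As in Chaudhary and Sinha (2023),
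$$\mathrm{Regret}_T(c)=\max_{x^1,\dots,x^M}\mathbb E\Big[\sum_i\phi(R_i^*(T))-c\sum_i\phi(R_i(T))\Big].$$
Write
$$S_i^j=\sum_{t\le T:\,c_t=j}r_i(t),\qquad \mathrm{OPT}=\mathrm{OPT}(S)=\max_{x^1,\dots,x^M}\sum_i\phi\Big(\sum_jx_i^jS_i^j\Big).$$
Since $\phi$ is concave and subadditive,
$$\mathrm{Regret}_T(c)\le \mathrm{OPT}+N/p-c\,\mathbb E\sum_i\phi(R_i(T)).\tag{1}$$

For fixed $N$, every utility is $O(T^p)$, so a regret bound is informative only when it is $o(T^p)$. The *optimal factor* $c_M^*$ is the infimum of all $c\ge1$ such that, for every $N$, some bandit policy has worst-case $c$-regret at most $o(T^p)$.

**Note:** Our upper bounds also hold with full information and expected cumulative rewards. It suffices to play the marginal distribution of $I_t$ and apply Jensen's inequality.

### 2.1 Algorithm design I: Linearization

Maximizing $\phi(y)-\lambda y$ over $y\ge0$ gives
$$\phi(y)\le\lambda y+\lambda^{-q}/q\qquad(\lambda>0).\tag{2}$$
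Given $\Theta_1,\dots,\Theta_M>0$, apply (2) with $\lambda_i=\min_j\Theta_j/S_i^j$ to each arm with nonzero total reward. This yields
$$\mathrm{OPT}\le\sum_j\Theta_j+\frac1q\sum_i\max_j\big(S_i^j/\Theta_j\big)^q.\tag{3}$$
The balance between the two terms is governed by the strictly convex function $m(v)=v+\alpha v^{-q}$. Its minimizer is $v_*=p^\alpha<1$, and
$$m(v_*)=v_*/p=c_\alpha,\qquad m''(v_*)=1/(\alpha v_*).\tag{4}$$

### 2.2 Algorithm design II: Solving the linearized problem with lookahead

The policy keeps a level $Q_i$ for each arm and a price $\theta_j$ for each context. It raises a price only when the demand of the arms exceeds the available unit of allocation.

> **Algorithm 1** (parameter $B\ge1$). Initialize $Q_i=B$ and $\theta_j=1$. On seeing context $j$ and rewards $r$:
>
> 1. For $z\ge\theta_j$, let $x_i(z)=\frac1{r_i}\Big[\big((\theta_jQ_i^\alpha+r_i)/z\big)^{1/\alpha}-Q_i\Big]_+$, with $x_i(z)=0$ if $r_i=0$.
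> 2. Find the least $z\ge\theta_j$ with $\sum_ix_i(z)\le1$, and play $x=x(z)$.
> 3. Set $\theta_j\gets z$ and $Q_i\gets Q_i+x_ir_i$ for all $i$.

Write $\rho_i=Q_i^\alpha$, $u_i=\phi(Q_i)$ and $U=\sum_iu_i$, so that $\rho_i^q/q=\alpha u_i$. Within a round, a prime marks an updated value and $\Delta$ marks an increment.

**Lemma 2.1.** *Consider a round in which the price of the current context moves from $\theta$ to $\theta'$, and put $\omega_i=x_i\Delta\theta$. Then $\Delta\theta\le B^{-\alpha}$ and $\sum_i\omega_i=\Delta\theta$. For all $b\in[0,1]$ and $a\ge v>0$,*
$$\omega_i\le(1-b)^2\Delta u_i+qb^2u_i'\,\frac{\Delta\theta}{\theta},\tag{5}$$
$$a\,\omega_i\le v\,\Delta u_i+\frac{q(a-v)^2}{4v}\,u_i'\,\frac{\Delta\theta}{\theta}.\tag{6}$$
*Moreover, for all $i,j$,*
$$S_i^j\le\theta_j(T)\rho_i(T)-\sum_{t:\,c_t\ne j}\theta_j(t)\,\Delta\rho_i(t).\tag{7}$$

Taking $b=0$ in (5) gives $\omega_i\le\Delta u_i$, which leads to the factor $c_\alpha$. A positive $b$ gives a saving, at a cost proportional to the relative growth of a price. The next two lemmas exploit the fact that there are only $M$ prices.

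**Lemma 2.2.** *Let $c>(p+\alpha/M)^{-p}$. If $B$ is large enough in terms of $\alpha,M,c$, then $\mathrm{OPT}\le c\,U(T)$ on every input.*

**Lemma 2.3.** *Let $0<\kappa<\kappa_\alpha$. If $M\ge M_0(\alpha,\kappa)$ and $B\ge M^{2/\alpha}$, then $\mathrm{OPT}\le c_\alpha(1-\kappa M^{-2/3})\,U(T)+M$ on every input.*

## 3 The Bandit feedback setting

We give two policies. The first transfers the factors of Section 2 to bandit feedback. The second keeps the factor $c_\alpha$ and makes the additive term nearly optimal. Neither needs to know $T$.

### 3.1 Algorithm design I: Tracking the lookahead policy

We run Algorithm 1 on a simulated reward sequence. The vector $E$ measures how far the simulated earnings are from the estimated real ones, and $F$ does the same for the totals $S_i^j$. A saddle point chooses the real action and the simulated rewards so that both discrepancies stay small.

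> **Algorithm 2** (parameters $B\ge1$, $\eta\in(0,1)$). Initialize Algorithm 1 and set $E_i=F_i^j=0$. On seeing context $j$:
>
> 1. By linear programming, find a saddle point $(x,r^\circ)$ of $\Psi(x,r)=\sum_ir_i(E_ix_i-F_i^j)$, where $x\in\mathcal X$ maximizes and $r\in[0,1]^N$ minimizes.
> 2. Feed $(j,r^\circ)$ to Algorithm 1, and let $x^\circ$ be its response.
> 3. Draw $I_t$ from any distribution $\tilde x$ with $\tilde x_i\ge(1-\eta)x_i+\eta/N$. Set $\hat r_i=\mathbf 1[I_t=i]\,r_i(t)/\tilde x_i$.
> 4. Set $E_i\gets E_i+x_i^\circ r_i^\circ-x_i\hat r_i$ and $F_i^j\gets F_i^j+\hat r_i-r_i^\circ$ for all $i$.

**Lemma 3.1.** *Suppose Algorithm 1 satisfies $\mathrm{OPT}\le c_0U(T)+M$ on every input. For every $c>c_0$ and all small enough $\eta$, Algorithm 2 has $\mathrm{Regret}_T(c)\le C$, where $C$ depends on neither $T$ nor the input sequence.*

**Lemma 3.2.** *Let $\kappa>\kappa_\alpha$ and $M\ge M_0(\alpha,\kappa)$, and put $c=c_\alpha(1-\kappa M^{-2/3})$. There are $N$ and $\delta>0$ such that, with rewards in $\{\delta,1\}$, every policy has worst-case $c$-regret $\Omega(T^p)$ as $T\to\infty$. This holds even if $r(t)$ is revealed before $I_t$ is chosen.*

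Lemmas 2.2, 2.3 and 3.1 give the upper bounds in our first main result, and Lemma 3.2 gives the lower bound.

**Theorem 3.3.** *With suitable parameters, Algorithm 2 has $\mathrm{Regret}_T(c)\le C(\alpha,c,M,N)$ for all $N$ and $T$ in each of the following cases:*

1. *$M\ge1$ and $c>(1-\alpha+\alpha/M)^{-(1-\alpha)}$;*
2. *$0<\kappa<\kappa_\alpha$, $M\ge M_0(\alpha,\kappa)$ and $c=c_\alpha(1-\kappa M^{-2/3})$.*

*Moreover, as $M\to\infty$,*
$$c_M^*=c_\alpha\big(1-(\kappa_\alpha+o(1))M^{-2/3}\big).$$

**Remarks:** For $\alpha=1/2$ we have $c_\alpha\approx1.414$, whereas the theorem gives $c_2^*<1.155$. For every $\alpha$ it gives $c_1^*=1$. The latter is consistent with the impossibility result of Sinha et al. (2023), which is stated for their more general allocation model.

### 3.2 Algorithm design II: Linearization with slack

We now weight each reward by a small perturbation of the marginal utility. Let $\beta=\alpha/(4p)$, let $K$ be a large constant depending only on $\alpha$, and let $B\ge1$. For $y\ge B$ define
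$$\ell(y)=K+\log\frac yB,\qquad \lambda(y)=v_*\Big(1-\frac{\beta}{\ell(y)}\Big)y^{-\alpha},$$
$$\eta=\frac{c_\alpha\beta}{2K^2}B^\alpha,\qquad \Lambda(y)=\lambda(y)+\eta y^{-2\alpha}.$$
The term $\eta y^{-2\alpha}$ accounts for the variance of bandit feedback. The perturbation pays for it and leaves a surplus.

**Lemma 3.4.** *The function $\lambda$ is positive and decreasing, and $\eta\lambda\le1/2$. For all $Q\ge B$,*
$$\int_B^Q\Lambda(y)\,dy+\frac{\lambda(Q)^{-q}}q\le c_\alpha\Big(1-\frac{\beta}{4\ell(Q)^2}\Big)\phi(Q).$$

Let $D(w,x)=\sum_i\big(w_i/x_i-1-\log(w_i/x_i)\big)$ be the log-barrier divergence.

> **Algorithm 3** (parameter $B\ge1$). Initialize $Q_i=B$, and let each $x^j$ be uniform. On seeing context $j$:
>
> 1. Draw $I_t\sim x^j$ and set $\hat g_i=\mathbf 1[I_t=i]\,\lambda(Q_i)r_i(t)/x_i^j$.
> 2. Set $x^j\gets\arg\max_{x\in\Delta_N}\{\eta\langle\hat g,x\rangle-D(x,x^j)\}$.
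> 3. Set $Q_{I_t}\gets Q_{I_t}+r_{I_t}(t)$.

**Lemma 3.5.** *Let $\bar\ell=\ell\big(B+\max_i\sum_jS_i^j\big)$. For every $\xi\in(0,1)$, Algorithm 3 satisfies*
$$(1-\xi)\,\mathrm{OPT}\le\frac{MN}\eta\log\frac1\xi+2N+c_\alpha\Big(1-\frac\beta{4\bar\ell^2}\Big)\mathbb E\sum_i\phi(Q_i(T)).$$

This leads to our second main result.

**Theorem 3.6.**

1. *With $B=M\log\log(16N)$, Algorithm 3 satisfies, for all $M,N,T$,*
$$\mathrm{Regret}_T(c_\alpha)\le O\big(N(M\log\log(16N))^{1-\alpha}\big).$$
2. *With $B=M$, it satisfies $\mathrm{Regret}_T(c)\le O_c(NM^{1-\alpha})$ for every $c>c_\alpha$.*
3. *For every $c\ge1$, if $M,N\ge C(\alpha,c)$ and $T\ge MN$, then every bandit policy has worst-case $c$-regret $\Omega_c(NM^{1-\alpha})$.*

## 4 Conclusion and Future Work

We determined the leading term of the improvement that a finite number of contexts allows in the approximation factor. We also obtained a horizon-free, nearly optimal $c_\alpha$-regret. The exact value of $c_M^*$ for a fixed $M\ge2$ remains open, as does the necessity of the $\log\log N$ factor. We did not optimize the additive constant in Theorem 3.3. Finally, our lower bounds use many arms and rewards at or near zero, so better guarantees may hold when $N$ or the minimum reward is fixed.

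## 5 Appendix

### 5.1 Proof of Lemma 2.1

Each $x_i(z)$ is continuous and nonincreasing. It vanishes at $z=\theta+B^{-\alpha}$, because $r_i\le1\le B^{-\alpha}\rho_i$. Hence the algorithm is well defined and $\Delta\theta\le B^{-\alpha}$. If $\Delta\theta>0$, continuity gives $\sum_ix_i=1$. Thus $\sum_i\omega_i=\Delta\theta$ in all cases.

By construction,
$$r_i\le\theta'\rho_i'-\theta\rho_i=\rho_i'\Delta\theta+\theta\Delta\rho_i,$$
with equality when $x_i>0$. Sum this over the rounds with context $j$. On every other round, $\theta_j\rho_i$ increases by $\theta_j\Delta\rho_i$. Telescoping gives (7).

For (5) we may assume $\omega_i>0$. Cauchy–Schwarz gives $1/(X+Y)\le(1-b)^2/X+b^2/Y$ for $X,Y>0$, so
$$\omega_i=\frac{\Delta Q_i\,\Delta\theta}{\rho_i'\Delta\theta+\theta\Delta\rho_i}\le(1-b)^2\frac{\Delta Q_i}{\rho_i'}+b^2\,\frac{\Delta Q_i}{\Delta\rho_i}\,\frac{\Delta\theta}\theta .$$
By concavity, $\Delta Q_i/\rho_i'\le\Delta u_i$ and $\Delta Q_i/\Delta\rho_i\le(Q_i')^p/\alpha=qu_i'$. This proves (5).

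For (6), take $1-b=\sqrt{v/a}$ and use $ab^2=(\sqrt a-\sqrt v)^2\le(a-v)^2/(4v)$. ∎

### 5.2 Proof of Lemma 2.2

Fix a small $\eta>0$, and put
$$f_j=\frac{\theta_j}{qU},\qquad G=-\sum_j\log(1-f_j),\qquad G_k=M\log\Big(1+\frac{1+k\eta}{qM}\Big).$$
We show by induction that, for large $B$, all $f_j<1$ and $G\le G_2$. This holds initially because $U\ge\phi(B)$.

Consider a round with context $j$. Let $h=\Delta U/U'$, which is at most $B^{-\alpha}/\phi(B)\le1/B$. Let $\tilde f_l=(1-h)f_l=\theta_l/(qU')$, and let $\tilde G$ be the value of $G$ at $\tilde f$.

Summing (5) over the arms with $b=\tilde f_j$ gives $\Delta\theta_j\le(1-b)^2\Delta U+b\,\Delta\theta_j$, that is, $\Delta\theta_j\le(1-\tilde f_j)\Delta U$. Hence $1-f_j'\ge(1-\tilde f_j)(1-h/q)>0$, and for large $B$,
$$G'\le\tilde G-\log(1-h/q)\le\tilde G+(1+\eta)h/q.$$
If $\tilde G\le G_1$, this is at most $G_2$ for large $B$. Otherwise, convexity and the AM–GM inequality give
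$$G-\tilde G\ge h\sum_l\frac{\tilde f_l}{1-\tilde f_l}\ge hM\big(e^{\tilde G/M}-1\big)\ge(1+\eta)h/q,$$
so $G'\le G$. This completes the induction.

By AM–GM again, $\sum_jf_j\le M(1-e^{-G_2/M})\le(1+2\eta)M/(qM+1)$. Therefore $\sum_j\theta_j\le pAU$, where $A=(1+2\eta)/(p+\alpha/M)$. Apply (3) with $\Theta_j=A^{-\alpha}\theta_j(T)$, and use $S_i^j\le\theta_j(T)\rho_i(T)$ from (7):
$$\mathrm{OPT}\le pA^pU+\alpha A^pU=A^pU.$$
For small $\eta$ we have $A^p\le c$. ∎

### 5.3 Proof of Lemma 2.3

Put $\varepsilon=c_\alpha\kappa M^{-2/3}$ and $\gamma(v)=m(v)-c_\alpha+\varepsilon$. Direct integration gives
$$\int_{\mathbb R}\frac{dv}{\big(\varepsilon+(v-v_*)^2/(2\alpha v_*)\big)^2}=\frac\pi2\sqrt{2\alpha v_*}\;\varepsilon^{-3/2}=\Big(\frac{\kappa_\alpha}\kappa\Big)^{3/2}\frac{qM}{2v_*}.\tag{8}$$
Since $\kappa<\kappa_\alpha$, (4) and (8) provide constants $H,\zeta>0$ such that, for large $M$,
$$\int_J\frac{dv}{\gamma(v)^2}\ge(1+\zeta)\frac{qM}{2v_*},\qquad J=[v_*-H\sqrt\varepsilon,\;v_*+H\sqrt\varepsilon].\tag{9}$$
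On $J$ we have $\varepsilon\le\gamma=O(\varepsilon)$ and $|\gamma'|=O(\sqrt\varepsilon)$. All estimates below are for $M\to\infty$, with constants depending only on $\alpha$ and $\kappa$.

We prove that $\mathrm{OPT}\le(c_\alpha-\varepsilon+O(\varepsilon^{3/2}))U(T)+M$. This suffices because $\kappa<\kappa_\alpha$ is arbitrary.

**Step 1: The dual solution.** For a round $t$ with context $j$, let $y_t=\theta_j(t-1)/\theta_j(T)$ and $y_t'=\theta_j(t)/\theta_j(T)$. Since $\theta_j\ge1$ and $\Delta\theta_j\le M^{-2}$, we have $y_t'-y_t\le\varepsilon^2$ and $y_t'\le2y_t$. Define $V_0=\min J$ and
$$a_t=V_{t-1}+2\gamma(V_{t-1})\,y_t,\qquad V_t=V_{t-1}+\frac{q\,\gamma(V_{t-1})^2}{V_{t-1}}\,y_t(y_t'-y_t).$$

The nondecreasing sequence $V_t$ stays in $J$. Indeed, up to a first exit each step has length $O(\varepsilon^2)$, so $\gamma$ changes by a factor $1+o(1)$ across it. The terms $y_t(y_t'-y_t)$ belonging to one context sum to at most $1/2$. An exit would therefore give
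$$\int_J\frac{dv}{\gamma(v)^2}\le(1+o(1))\frac q{v_*}\sum_ty_t(y_t'-y_t)\le(1+o(1))\frac{qM}{2v_*},$$
contradicting (9). In particular, $a_t=v_*+O(\sqrt\varepsilon)$ for all $t$.

Let $P_i(s)=\sum_{t\le s}a_t\omega_i(t)$. Inequality (6) with $a=a_t$ and $v=V_{t-1}$ reads $a_t\omega_i(t)\le V_tu_i(t)-V_{t-1}u_i(t-1)$. Hence
$$P_i(s)\le V_s\,u_i(s).\tag{10}$$
Choose $\Theta_j=1+\sum_{t:c_t=j}a_t\Delta\theta_j(t)$, so that $\sum_j\Theta_j=M+\sum_iP_i(T)$.

Now fix $i$ and $j$, and abbreviate
$$u=u_i(T),\qquad P=P_i(T),\qquad \bar a=\frac{\Theta_j}{\theta_j(T)},\qquad \sigma=\frac{S_i^j}{\theta_j(T)\rho_i(T)}\in[0,1].$$
By (3), it remains to prove
$$P/u+\alpha(\sigma/\bar a)^q\le c_\alpha-\varepsilon+O(\varepsilon^{3/2}).\tag{11}$$
Call a round *inside* if its context is $j$, and *outside* otherwise.

**Step 2: The second term of (11).** For $y\in(0,1]$, let $s(y)$ be the first $s\ge0$ with $\theta_j(s)\ge y\,\theta_j(T)$. Put
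$$Y(y)=V_{s(y)},\qquad \bar Y=\int_0^1Y,\qquad d=\int_0^1|Y-\bar Y|=O(\sqrt\varepsilon).$$
For an inside round $t$ and $y\in(y_t,y_t']$, we have $s(y)=t$, and therefore
$$a_t=Y(y)+2y\,\gamma(Y(y))+O(\varepsilon^2).\tag{12}$$
On the remaining interval $(0,1/\theta_j(T)]$ we have $Y+2y\gamma(Y)\le1$, because $v_*<1$. Consequently,
$$\bar a\ge\int_0^1\big(Y+2y\gamma(Y)\big)dy-O(\varepsilon^2)\ge\bar Y+\gamma(\bar Y)-O(\sqrt\varepsilon)\,d-O(\varepsilon^2).$$
The last expression is $\bar Y+O(\varepsilon)$. Within $O(\sqrt\varepsilon)$ of $v_*$, the derivative of $\alpha v^{-q}$ is $-1+O(\sqrt\varepsilon)$. Also, $\sigma^q\le1-\min(q,1)(1-\sigma)$. Thus
$$\alpha(\sigma/\bar a)^q\le\alpha\bar Y^{-q}-\gamma(\bar Y)+O(\sqrt\varepsilon)\,d+O(\varepsilon^{3/2})-\Omega(1-\sigma).\tag{13}$$

**Step 3: The first term of (11).** We distinguish two cases.

*Case 1: The inside rounds after $s(\varepsilon)$ increase $u_i$ by at least $u/2$ in total.* On these rounds, apply (6) with $v=v_*-\varepsilon^{1/3}$. Their ratios $\Delta\theta_j/\theta_j$ sum to at most $2\log(1/\varepsilon)$. On all other rounds, use $\omega_i\le\Delta u_i$. We obtain
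$$P/u\le v_*+O(\sqrt\varepsilon)-\tfrac12\varepsilon^{1/3}+O\big(\varepsilon^{2/3}\log(1/\varepsilon)\big).$$
The right side of (13) is at most $\alpha v_*^{-q}+O(\sqrt\varepsilon)$. Since $m(v_*)=c_\alpha$, (11) follows.

*Case 2: They increase $u_i$ by less than $u/2$.* Let $z(y)$ be the sum of $\Delta\rho_i(t)/\rho_i(T)$ over the outside rounds $t>s(y)$. An outside round $t$ is counted exactly when $y\le\theta_j(t)/\theta_j(T)$. So (7) gives
$$\int_0^1z(y)\,dy\le1-\sigma.\tag{14}$$

Fix $y\in[\varepsilon,1/2]$, and let $\chi$ be the sum of $\Delta u_i(t)/u$ over the same rounds. We claim that $\chi=O(z(y))$. The intervals $(u_i(t-1)/u,\,u_i(t)/u]$ with $t>s(y)$ tile an interval ending at $1$, and the inside ones have total length at most $1/2$. Hence the outside ones cover a subset of $[1/4,1]$ of length at least $\min(\chi,1/4)\ge\chi/4$. The map $w\mapsto w^{1/q}$ sends $u_i(t)/u$ to $\rho_i(t)/\rho_i(T)$, and its derivative is bounded away from zero on $[1/4,1]$. The claim follows.

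We now bound $P$ in three parts:

- Up to time $s(y)$, use (10).
- On later outside rounds, use $a_t\omega_i\le(Y(y)+O(\sqrt\varepsilon))\Delta u_i$.
- On later inside rounds, use (6) with $v=Y(y)\le a_t$, together with (12) and $\Delta\theta_j/\theta_j\le2\int_{y_t}^{y_t'}dw/w$.

The result is
$$\frac Pu\le Y(y)+O(\sqrt\varepsilon)\,z(y)+O(1)\int_y^1\big[(Y(w)-Y(y))^2+\varepsilon^2\big]\frac{dw}w.\tag{15}$$

Average (15) over $y\in[\varepsilon,1/2]$. Since $Y$ takes values in $J$, its average is $2\int_0^{1/2}Y+O(\varepsilon^{3/2})$. Since $Y$ is nondecreasing,
$$\bar Y-2\int_0^{1/2}Y=\int_0^1|Y-Y(1/2)|\ge d/2 .$$
For the integral in (15), use
$$(Y(w)-Y(y))^2\le O(\sqrt\varepsilon)\big(|Y(w)-\bar Y|+|Y(y)-\bar Y|\big).$$
Integrated against $dy\,dw/w$, the two terms in parentheses contribute at most $d$ and $d\log(1/\varepsilon)$, respectively. Together with (14), this gives
$$P/u\le\bar Y-d/2+O\big(\sqrt\varepsilon\log(1/\varepsilon)\big)\,d+O(\sqrt\varepsilon)(1-\sigma)+O(\varepsilon^{3/2}).$$
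Add (13). For large $M$, the coefficients of $d$ and of $1-\sigma$ are negative. What remains is $m(\bar Y)-\gamma(\bar Y)+O(\varepsilon^{3/2})$, which is the right side of (11). ∎

### 5.4 Proof of Lemma 3.1

In this proof, $C$ denotes constants that depend only on $\alpha,M,N,B,\eta,c_0$. Let $S^\circ$ and $\hat S$ be the totals formed from $r^\circ$ and $\hat r$, and let $|S|=\sum_{i,j}S_i^j$.

Given the past, $x$, $x^\circ$ and $r^\circ$ are fixed, and $\hat r$ has mean $r(t)$. So the cross term in the increment of $\|E\|^2+\|F\|^2$ has conditional mean
$$2\big[\Psi(x^\circ,r^\circ)-\Psi(x,r(t))\big]\le0,$$
by the saddle point property. The square terms are at most $2\sum_i(r_i^\circ+\hat r_i^2)$, and $\mathbb E\hat r_i^2\le Nr_i(t)/\eta$. Hence $Z=\mathbb E(\|E\|^2+\|F\|^2)$, evaluated at time $T$, satisfies
$$Z\le2\,\mathbb E|S^\circ|+2N|S|/\eta.$$
Since $F=\hat S-S^\circ$, we have $\mathbb E|S^\circ|\le|S|+\sqrt{MNZ}$. It follows that $Z\le C(1+|S|)$. Orthogonality of martingale increments gives $\mathbb E\|\hat S-S\|^2\le N|S|/\eta$, so also $\mathbb E\|S-S^\circ\|^2\le C(1+|S|)$.

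On every sample path, $x_i\hat r_i\le\mathbf 1[I_t=i]\,r_i(t)/(1-\eta)$. The simulated levels therefore satisfy $Q_i(T)\le B+|E_i|+R_i(T)/(1-\eta)$. Subadditivity of $\phi$ gives
$$\mathrm{OPT}(S)\le\mathrm{OPT}(S^\circ)+\sum_{i,j}\phi\big(|S_i^j-S_i^{\circ j}|\big).$$
Apply the hypothesis to the simulated input, take expectations, and use Jensen's inequality on the error terms:
$$\mathrm{OPT}(S)\le c_0(1-\eta)^{-p}\,\mathbb E\sum_i\phi(R_i(T))+C(1+|S|)^{p/2}.$$
Always pulling the best single arm shows that $\mathrm{OPT}(S)\ge\phi(|S|/N)$. So the last term is at most $\eta\,\mathrm{OPT}(S)+C$. Choose $\eta$ with $c_0(1-\eta)^{-1-p}\le c$ and apply (1). ∎

### 5.5 Proof of Lemma 3.2

**The instance.** Take real numbers $n_1>\dots>n_{k+1}>0$ and $0=L_0<L_1<\dots<L_k$. Put $d_l=n_l-n_{l+1}$ and
$$v_k=\frac{\sum_{l\le k}\big[d_l^\alpha\big(n_l(L_l-L_{l-1})\big)^p-c\,d_lL_l^p\big]}{n_{k+1}L_k^p}.$$
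We first show that $v_k>c$ for some $k\le M$ implies the lemma. By continuity and homogeneity, we may assume that all $n_l$ and $L_l$ are integers.

Let $N=n_1$, order the arms uniformly at random, and let $A_l$ consist of the first $n_l$ arms. Phase $l\le k$ uses context $l$ and lasts $\tau n_l(L_l-L_{l-1})$ rounds. Its rewards are $1$ on $A_l$ and $\delta$ elsewhere. Take the largest integer $\tau$ for which the phases fit into $T$ rounds. The $O(1)$ remaining rounds are negligible.

Consider the static policy that is uniform on $A_l\setminus A_{l+1}$ in context $l$. By the law of large numbers, its expected utility is at least
$$(1-o(1))\,\phi(\tau)\sum_ld_l^\alpha\big(n_l(L_l-L_{l-1})\big)^p.$$

Now consider an online policy. Given $A_1,\dots,A_l$, the arm at any fixed position among the first $n_l$ is uniform on $A_l$, and it is independent of the pulls in phase $l$. Its expected reward in that phase is thus at most $\tau(L_l-L_{l-1})$. By Jensen's inequality and subadditivity, the policy's expected utility is at most
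$$\phi(\tau)\Big(\sum_ld_lL_l^p+n_{k+1}L_k^p\Big)+N\phi(\delta T)+O(1).$$
If $v_k>c$ and $\delta$ is a small enough constant, the $c$-regret averaged over the random order is $\Omega(T^p)$.

**Choosing the parameters.** Let $\varepsilon=c_\alpha-c$ and $\gamma(v)=m(v)-c$. Append a phase with $s=d_{k+1}/n_{k+1}\in(0,1)$ and $w=1-L_k/L_{k+1}$. This changes $v=v_k$ to
$$v'=\frac{v(1-w)^p+s^\alpha w^p-cs}{1-s}.$$
The first phase has $w=1$. A small fixed $s$ then makes $v_1$ at least a positive constant independent of $M$.

Afterwards, while $v\le c_\alpha$, take $w$ small and $s=wv^{1/\alpha}$. Then $s^\alpha w^p=wv$ and $s\,m(v)=sv+\alpha wv$, so
$$(1-s)(v'-v)=s\gamma(v)-v\big(1-(1-w)^p-pw\big)=wv^{1/\alpha}\gamma(v)-\tfrac12p\alpha vw^2+O(w^3).$$

Fix a small $\eta>0$, and let $M$ be so large that $\varepsilon\le\eta$. If $|v-v_*|>\eta$, then $\gamma(v)$ is bounded below in terms of $\eta$. A small fixed $w$ then increases $v$ by an amount bounded below in terms of $\eta$. There are only $O_\eta(1)$ such phases.

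If $|v-v_*|\le\eta$, take $w=\gamma(v)/(\alpha v_*)=O(\eta)$. Since $v_*^{1/\alpha}=p$,
$$v'-v=(1+O(\eta))\,\frac{q\,\gamma(v)^2}{2v_*}.$$
Across this step, $\gamma$ changes by a factor $1+O(\eta)$. Hence $\int_v^{v'}\gamma^{-2}\ge(1-O(\eta))\,q/(2v_*)$. These steps are disjoint and lie within $2\eta$ of $v_*$. By (4) and (8), their number is at most $(1+O(\eta))(\kappa_\alpha/\kappa)^{3/2}M$.

Since $\kappa>\kappa_\alpha$, we can choose $\eta$ small and then $M$ large so that $v$ exceeds $c_\alpha>c$ within $M$ phases. ∎

### 5.6 Proof of Lemma 3.4

For large $K$ we have $0<\lambda(y)\le y^{-\alpha}$ and $\eta\le B^\alpha/2$, so $\eta\lambda\le1/2$. Also,
$$\frac{d\log\lambda}{d\log y}=-\alpha+\frac{\beta}{\ell(\ell-\beta)}<0.$$

Put $v(\ell)=v_*(1-\beta/\ell)$ and $W(\ell)=v(\ell)-c_\alpha\beta/(2\ell^2)$, which is positive for $\ell\ge K$. Since $W'(\ell)/p\ge c_\alpha\beta/\ell^2$,
$$\frac d{dy}\big[W(\ell(y))\phi(y)\big]=y^{-\alpha}\Big(W+\frac{W'}p\Big)\ge\lambda(y)+\frac{c_\alpha\beta}{2\ell^2}\,y^{-\alpha}\ge\Lambda(y).$$
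The last step uses $(B/y)^\alpha=e^{-\alpha(\ell-K)}\le K^2/\ell^2$, which holds when $K\ge2/\alpha$.

Now let $\ell=\ell(Q)$. Integration gives $\int_B^Q\Lambda\le W(\ell)\phi(Q)$, and by definition $\lambda(Q)^{-q}/q=\alpha v(\ell)^{-q}\phi(Q)$. The left side of the lemma is therefore at most $\big(m(v(\ell))-c_\alpha\beta/(2\ell^2)\big)\phi(Q)$. For large $K$, (4) gives
$$m(v(\ell))\le c_\alpha+\frac{(v(\ell)-v_*)^2}{\alpha v_*}=c_\alpha+\frac{c_\alpha\beta}{4\ell^2},$$
which completes the proof. ∎

### 5.7 Proof of Lemma 3.5

Let $g_i(t)=\lambda(Q_i(t-1))r_i(t)$. Consider one update $x\to x'$, and write $g=g_{I_t}(t)=\langle\hat g,x\rangle$. For every $w$ in the relative interior of $\Delta_N$, the optimality condition for $x'$ gives
$$\eta\langle\hat g,w-x'\rangle=D(w,x)-D(w,x')-D(x',x).$$
Since $\eta g\le1/2$,
$$\eta\langle\hat g,x'-x\rangle-D(x',x)\le\sup_{z>0}\big[(\eta g-1)(z-1)+\log z\big]=-\eta g-\log(1-\eta g)\le(\eta g)^2.$$

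Let $x_*$ attain OPT, and take $w^j=(1-\xi)x_*^j+\xi\mathbf 1/N$. Its divergence from the uniform distribution is at most $N\log(1/\xi)$. Add the two displays and sum over the rounds. Since $w^j$ is deterministic and $\hat g$ is conditionally unbiased,
$$\mathbb E\sum_t\langle g(t),w^{c_t}\rangle\le\frac{MN}\eta\log\frac1\xi+\mathbb E\sum_t\big(g_{I_t}(t)+\eta\,g_{I_t}(t)^2\big).$$
The last sum is at most $\sum_{i,t}\Lambda(Q_i(t-1))\Delta Q_i(t)$. Because $\Lambda$ is decreasing, $\Lambda(B)\le2$ and $\Delta Q_i\le1$, this is at most $2N+\sum_i\int_B^{Q_i(T)}\Lambda$.

On the other hand, (2) and the monotonicity of $\lambda$ give, on every sample path,
$$(1-\xi)\,\mathrm{OPT}\le\sum_i\phi\Big(\sum_jw_i^jS_i^j\Big)\le\sum_t\langle g(t),w^{c_t}\rangle+\sum_i\frac{\lambda(Q_i(T))^{-q}}q.$$
Combine these bounds and apply Lemma 3.4, using $\ell(Q_i(T))\le\bar\ell$. ∎

### 5.8 Proof of Theorem 3.6

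**Upper bounds.** We use (1), $\phi(Q_i)\le\phi(R_i)+\phi(B)$, and $MN/\eta=O(NB^p\cdot M/B)$. Part 2 follows from Lemma 3.5 with $\xi=1-c_\alpha/c$.

For Part 1, take $\xi=\beta/(8\bar\ell^2)\le1/4$ and divide the inequality of Lemma 3.5 by $1-2\xi$. Its left side becomes at least $(1+\xi)\mathrm{OPT}$. With $X=\mathrm{OPT}/(NB^p)$, we get
$$\mathrm{Regret}_T(c_\alpha)\le NB^p\Big[O(1)+\frac{O(\log\bar\ell)}{\log\log(16N)}-\frac{\beta X}{8\bar\ell^2}\Big].$$
Since $\mathrm{OPT}\ge\phi(\sum_jS_i^j)$ for every $i$, we have $\bar\ell\le K+\log(1+(NX)^{1/p})$. If $X\le N$, the middle term is $O(1)$. If $X>N$, then $\bar\ell=O(\log(2+X))$, and the sum of the last two terms is bounded above by a constant. This proves Part 1.

**Lower bound.** Let $\zeta\in(0,1)$ be a constant chosen below, and put
$$\tau=\lfloor\zeta N\rfloor,\qquad \mu=M\tau/N,\qquad \nu=1/\min(M,N).$$
Assume $M$ and $N$ are so large that $\mu\ge\zeta M/2\ge1$. For each context $j$, form a set $A_j$ by including each arm independently with probability $\nu$. Present context $j$ for $\tau$ rounds, with reward $1$ on $A_j$ and $0$ elsewhere. All remaining rounds have zero rewards.

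A policy tries at most $\tau$ arms in context $j$, so in expectation it finds at most $\nu\tau$ members of $A_j$.

- If $M\le N$, the expected number of arms that earn anything is at most $\tau\le\zeta N$. Their total reward is at most $N\mu$. By concavity, the expected utility is at most $N/p+\zeta^\alpha N\phi(\mu)$.
- If $M>N$, each context yields a reward with probability at most $\zeta$. The expected total reward is at most $\zeta N\mu$, so the expected utility is at most $N/p+\zeta^pN\phi(\mu)$.

Now consider the static policy that is uniform on $A_j$ whenever this set is nonempty. Fix an arm, let $Z_j$ be its reward in context $j$, and let $Z=\sum_jZ_j$. The $Z_j$ are independent. By symmetry, $\mathbb EZ_j=(\tau/N)\,\mathbb P(A_j\ne\emptyset)$, so $\mu/2\le\mathbb EZ\le\mu$. Using $1/|A_j|\le2/(1+|A_j|)$ and $\mathbb E[1/(1+|A_j|)]\le1/(N\nu)$, we get
$$\mathbb EZ_j^2\le\frac\tau N+\frac{\tau^2}N\,\mathbb E\frac{\mathbf 1[A_j\neq\emptyset]}{|A_j|}\le\frac\tau N+\frac{2\tau^2}{N^2\nu}.$$
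Thus $\mathbb EZ^2\le\mu^2+\mu+2\mu^2/(M\nu)\le4\mu^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mu/4)\ge1/64$. The static policy therefore has expected utility at least $N\phi(\mu)/256$.

Choose $\zeta$ so that $c\,\zeta^{\min(\alpha,p)}\le1/1024$. Then take $M$ so large that $c/p\le\phi(\mu)/1024$. The $c$-regret averaged over the instance is at least $N\phi(\mu)/512=\Omega_c(NM^p)$. ∎
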